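# Sharp Limits of Surrogate Losses for Adversarially Robust Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust classifiers are usually trained with a surrogate for the adversarial 0-1 loss. For linear models, Bao, Scott and Sugiyama proved that no convex margin loss is calibrated, and they characterized calibration within a class of quasiconcave losses. This paper strengthens both theorems. We first determine what convex surrogates can achieve when they may have any finite dimension and be followed by any link function. For inputs of dimension at least three, the best possible guarantee is half of the optimal robust accuracy. Every such surrogate has worst-case excess robust risk at least $1/2$, even with deterministic labels, and an explicit surrogate comes arbitrarily close to this bound. We then characterize calibration for all monotone or convex margin losses at every level of Massart noise. Finally, we characterize consistency for linear models. A locally bounded margin loss is consistent if and only if it dominates a positive affine transform of the robust 0-1 loss and equals it almost everywhere.

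**Keywords:** surrogate loss, calibration, consistency, adversarial robustness

## 1. Introduction

An adversarially robust classifier must predict the correct label at a test point and at all its perturbations of size at most $\gamma$. The resulting 0-1 loss is hard to minimize, so training algorithms replace it with a surrogate, preferably a convex one. It is natural to ask how much robust accuracy this replacement costs.

Bao et al. (2020) studied the question for unit-norm linear models. They showed that convex margin losses are not calibrated. They also gave a necessary and sufficient condition for calibration of bounded, continuous, nonincreasing losses with quasiconcave conditional risks. Later work extended the negative result to supremum-based losses and other models, and showed that continuous margin losses are inconsistent for linear models (Awasthi et al., 2021a,b).

Two questions remain. First, these negative results concern losses of a special form, whose optimized score is itself the output. A convex method could instead use many auxiliary variables and compute a classifier from them afterwards. Second, the results do not say which losses are calibrated without quasiconcavity, or which losses are consistent. The corrigendum of Bao et al. states the characterization of consistency as an open problem.

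In this work, we prove the following.

- **The limit of convexity (Theorem 5).** For inputs of dimension $d\ge3$, the infimum of the worst-case asymptotic excess robust risk, over all finite-dimensional convex surrogates and all links, is exactly $1/2$.
- **Calibration (Theorem 6).** One condition characterizes calibration of all nonincreasing or convex margin losses, at every Massart noise level. It contains the negative, positive and low-noise results of Bao et al. on the robust loss.
- **Consistency (Theorems 7 and 8).** Up to a positive affine transform and an increase on a null set, the robust 0-1 loss is the only consistent locally bounded margin loss. We also identify all nonincreasing losses that are consistent when the Bayes classifier is linear and robust.

Sections 2 and 3 set up the problem, Section 4 discusses earlier work, and Section 5 collects two lemmas on calibration. Section 6 treats convex surrogates, and Section 7 gives the conditions for margin losses. Examples follow in Section 8, the low-noise analysis in Section 9, and conclusions in Section 10. Complete proofs are in the appendices.

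## 2. Notation

Throughout, $d\ge2$ and $\gamma\in(0,1)$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal X$ for the closed unit ball of $\mathbb R^d$, $\mathbb S$ for the unit sphere, and $e_1,\dots,e_d$ for the standard basis. Let $(v)_+=\max\{v,0\}$. The pair $(X,Y)$ has distribution $P$ on $\mathcal X\times\{\pm1\}$, and $Z=YX$. We identify $\theta\in\mathbb S$ with the linear model $x\mapsto\theta^\top x$.

A *margin loss* is a Borel function $\phi:\mathbb R\to[0,\infty)$ that is bounded on $[-1,1]$. Boundedness is automatic if $\phi$ is monotone or continuous. The $\phi$-risk is $R_\phi(\theta)=\mathbb E\,\phi(\theta^\top Z)$, with infimum $R_\phi^*$ over $\mathbb S$. At a point where $P(Y=+1\mid x)=(1+s)/2$, the class-conditional risk of the score $\alpha$ is
$$
C_s(\alpha)=\frac{1+s}{2}\,\phi(\alpha)+\frac{1-s}{2}\,\phi(-\alpha).
$$

## 3. Surrogate Losses for Robust Classification

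A function $f:\mathcal X\to\mathbb R$ is *robustly correct* at $(x,y)$ if $yf(x')>0$ for all $x'\in\mathcal X$ with $\|x'-x\|\le\gamma$. Its robust accuracy $A(f)$ is the probability of this event, and $A^*=\sup_{\theta\in\mathbb S}A(\theta)$.

A linear model is robustly correct exactly when $y\theta^\top x>\gamma$ (Bao et al., 2020, Proposition 1). Hence the robust 0-1 loss of a linear model is the margin loss
$$
\phi_\gamma(\alpha)=\mathbf 1\{\alpha\le\gamma\},
$$
and the excess robust risk of $\theta$ is $A^*-A(\theta)$.

**Definition 1.** A margin loss $\phi$ is *consistent on a class of distributions* if, for every $P$ in the class and every sequence $\theta_n\in\mathbb S$,
$$
R_\phi(\theta_n)\to R_\phi^*\quad\Longrightarrow\quad A(\theta_n)\to A^*.
$$
It is *consistent* if this holds for all $P$. For $\xi\in[0,1]$, it is *$\xi$-calibrated* if this holds whenever $X$ is a single point $x$ and $|2P(Y=+1\mid x)-1|\ge\xi$.

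The case $\xi=0$ is the sequential form of calibration in the sense of Steinwart (2007). The case $\xi>0$ is calibration under the $\xi$-Massart condition.

**Definition 2.** A *convex surrogate of dimension $k$* consists of

- a nonempty closed set $U\subseteq\mathbb R^k$ that is convex or bounded;
- a loss $L:\mathbb R^k\times\mathcal X\times\{\pm1\}\to[0,\infty)$ that is convex in $u\in\mathbb R^k$ and Borel in $(x,y)$;
- an arbitrary link $\psi:U\to\mathbb S$.

A sequence $u_n\in U$ is *minimizing for $P$* if $\mathbb E L(u_n,X,Y)\to\inf_{u\in U}\mathbb E L(u,X,Y)<\infty$. The *gap* of the surrogate is the supremum of
$$
\limsup_{n\to\infty}\,\bigl[A^*-A(\psi(u_n))\bigr]
$$
over all $P$ and all minimizing sequences.

A convex margin loss is the case $U=\mathbb S$, $L=\phi(yu^\top x)$, $\psi(u)=u$. Regularized adversarial training with a convex nonincreasing $\phi$ is the case $L=\phi(yu^\top x-\gamma\|u\|)+\lambda\|u\|^2$, with normalization as the link. The definition also allows arbitrary finite feature maps, input-dependent weights, and several convex problems solved side by side.

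## 4. Related Work

The closest results are those of Bao et al. (2020) and Awasthi et al. (2021a,b) described above. For linear models, the calibration criterion of Awasthi et al. (2021b) assumes a bounded, continuous, nonincreasing loss whose even part is quasiconcave. The inconsistency theorem of Awasthi et al. (2021a) assumes continuity. Awasthi et al. (2022) ruled out nontrivial consistency bounds for supremum-based convex losses and gave bounds that involve minimizability gaps. None of these results allows auxiliary variables with an arbitrary link.

For the class of all measurable functions, Meunier et al. (2022) gave calibration conditions, and Frank and Niles-Weed (2023) characterized consistency of supremum-based losses. Frank (2025) related consistency of convex losses to uniqueness of the adversarial Bayes classifier. For linear models, Montasser et al. (2020) used a convex surrogate under random classification noise. Dohmatob (2024) obtained consistency with smoothed 0-1 losses that change with the sample size.

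Convex surrogates with arbitrary links are the subject of the theory of convex calibration dimension (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). Robust linear classification contains multiclass classification with any number of classes, because the sphere contains arbitrarily many disjoint caps. That theory therefore excludes a gap of exactly zero, but it does not supply a positive bound that is uniform in $k$. Dearborn and Frongillo (2020) proved a related impossibility result for eliciting modal intervals.

Our proofs borrow three classical ideas. The construction in Section 6 uses the quantile loss of Koenker and Bassett (1978), in the jointly convex form of Rockafellar and Uryasev (2000). The lower bound removes directions of recession, as in Rockafellar (1970). One step in the proof of Theorem 7 is the usual argument for the uniqueness of a von Neumann–Morgenstern utility.

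## 5. Calibration Analysis

The first lemma is essentially due to Bao et al. (2020).

**Lemma 3.** *A margin loss is $\xi$-calibrated if and only if, for all $s\in[\xi,1]$ and $t\in(\gamma,1]$,*
$$
\inf_{B}C_s>\inf_{(\gamma,t]}C_s,
$$
*where $B=[-t,\gamma]$ if $s>0$ and $B=[-\gamma,\gamma]$ if $s=0$.*

For monotone losses, all these inequalities are controlled by
$$
\Delta_\xi(t)=\inf_{[0,\gamma]}C_\xi-\inf_{(\gamma,t]}C_\xi .
$$

**Lemma 4.** *Let $\phi$ be nonincreasing, $s\in[\xi,1]$, $t\in(\gamma,1]$, and $\Delta_\xi(t)>0$. Then*
$$
C_s(\alpha)-\inf_{(\gamma,t]}C_s\ \ge\
\begin{cases}\Delta_\xi(t)&\text{if }|\alpha|\le\gamma,\\ s\,\Delta_\xi(t)&\text{if }-t\le\alpha<-\gamma.\end{cases}
$$

## 6. The Best Convex Surrogates Lose Half of the Robust Accuracy

We now state the main result.

**Theorem 5.** *Let $\varepsilon\in(0,1)$.*

1. *Let $d\ge3$. For every convex surrogate, there are a finitely supported distribution with $Y=\operatorname{sign}(e_1^\top X)$ and a minimizing sequence $(u_n)$ such that either*
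$$
A^*\ge1-\varepsilon\quad\text{and}\quad A(\psi(u_n))\le\tfrac12+\varepsilon\ \text{ for all }n,
$$
*or*
$$
A^*\ge\tfrac12-\varepsilon\quad\text{and}\quad A(\psi(u_n))\le\varepsilon\ \text{ for all }n.
$$
*This holds even if the link may return arbitrary nonlinear functions on $\mathcal X$.*

2. *Let $d\ge2$. There is a convex surrogate with $U=\mathbb R^k$, where $k=(d/\varepsilon)^{O(d)}$, such that for every distribution and every minimizing sequence,*
$$
\liminf_{n\to\infty}A(\psi(u_n))\ge\tfrac12A^*-\varepsilon .
$$

*In particular, for $d\ge3$ the infimum of the gap over all convex surrogates is $1/2$.*

*Proof sketch.* The linear models that are robustly correct at an example form an open spherical cap. For part 1, take two equally likely examples whose caps are tangent, so that the best accuracy is $1/2$. An arbitrarily small change makes the caps overlap in a region outside both original caps. For the changed examples, the link must select the overlap or lose $1/2$. If it selects the overlap, its accuracy on the original examples is zero. A Baire category argument finds examples for which the minimizers of the changed problems nearly minimize the original one.

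For part 2, quantiles of the centers and radii of the caps generate a finite list of candidate classifiers. One candidate lies well inside almost half of the caps, by mass, that contain a nearly optimal classifier. A second group of quantiles, computed in the same convex program, allows the link to recognize such a candidate. ∎

Theorem 5 determines both the best additive guarantee and the best multiplicative one. The lower bound does not decrease with $k$ or $\gamma$. It holds under the strongest Massart condition, since the labels are deterministic and linearly separable.

*Remark.* Like the definition of consistency, the lower bound concerns minimizing sequences. It makes no claim about a guarantee restricted to exact minimizers. The surrogate in part 2 has dimension exponential in $d$, and its purpose is to show that the constant is sharp.

## 7. Calibration and Consistency Conditions for Margin Losses

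We return to margin losses and begin with calibration.

**Theorem 6.** *Let $\phi$ be nonincreasing or convex, and let $\xi\in[0,1]$. Then $\phi$ is $\xi$-calibrated if and only if*
$$
\Delta_\xi(t)>0\quad\text{for all }t\in(\gamma,1]. \tag{1}
$$
*For convex $\phi$, with one-sided derivatives $\phi'_\pm$, this is equivalent to*
$$
(1+\xi)\,\phi'_+(\gamma)<(1-\xi)\,\phi'_-(-\gamma). \tag{2}
$$

At $\xi=0$, condition (2) contradicts convexity, which recovers the negative theorem of Bao et al. If $C_0$ is quasiconcave, then it is nonincreasing on $[0,1]$, and (1) with $\xi=0$ becomes their condition $\phi(\gamma)+\phi(-\gamma)>\phi(t)+\phi(-t)$. Since $\Delta_\xi(t)$ is nondecreasing in $t$, condition (1) depends only on $\phi$ in an arbitrarily small neighborhood of $[-\gamma,\gamma]$.

Consistency is far more restrictive. The next theorem assumes neither continuity nor monotonicity.

**Theorem 7.** *A margin loss $\phi$ is consistent if and only if there are $a\in\mathbb R$ and $b>0$ such that*
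$$
\phi\ge a+b\,\phi_\gamma\ \text{ on }[-1,1],\quad\text{with equality Lebesgue almost everywhere.} \tag{3}
$$
*In that case, $b\,[A^*-A(\theta)]\le R_\phi(\theta)-R_\phi^*$ for all $P$ and $\theta$. Condition (3) is already necessary for consistency on distributions with deterministic labels.*

*Proof sketch.* Examples of norm slightly above $\gamma$ have tiny caps. Adding such examples confines the minimization to the neighborhoods of any two chosen classifiers, and by symmetry it favors neither. A consistent loss must therefore order all pairs of classifiers as the robust loss does, under every distribution with a density. Linearity in the distribution gives the equality in (3). Distributions on hyperplanes and on single points give the inequality. ∎

## 8. Examples

### 8.1 Convex Losses

Condition (2) gives the exact noise thresholds.

| Loss | $\phi(\alpha)$ | $\xi$-calibrated if and only if |
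|---|---|---|
| Hinge, with shift $\beta\ge0$ | $(1+\beta-\alpha)_+$ | $\xi>0$ |
| Logistic | $\log(1+e^{-\alpha})$ | $\xi>\tanh(\gamma/2)$ |
| Exponential | $e^{-\alpha}$ | $\xi>\tanh\gamma$ |
| Squared | $(1-\alpha)^2$ | $\xi>\gamma$ |

Bao et al. proved sufficiency in the first two rows.

### 8.2 A Ramp Loss with an Unbounded Tail

Fix $c\in(\gamma,1)$ and let
$$
\phi(\alpha)=\min\{1,(1+\gamma-\alpha)_+\}+2(-\alpha-c)_+.
$$
Then $C_0$ is constant on $[0,\gamma]$, strictly decreasing on $[\gamma,c]$, and strictly increasing on $[c,1]$. It is not quasiconcave, so the earlier criteria do not apply. By Theorem 6, the loss is calibrated.

## 9. Consistent Losses under a Low-noise Condition

By the last statement of Theorem 7, the Massart condition alone does not make any further loss consistent. We therefore also require a robust linear Bayes classifier. Let $\mathcal P_\xi$ be the class of distributions for which some $\theta^*\in\mathbb S$ satisfies, almost surely,
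$$
|\theta^{*\top}X|>\gamma\quad\text{and}\quad P\bigl(Y=\operatorname{sign}(\theta^{*\top}X)\mid X\bigr)\ge\frac{1+\xi}{2}.
$$

**Theorem 8.** *A nonincreasing loss $\phi$ is consistent on $\mathcal P_\xi$ if and only if*

1. *it is $\xi$-calibrated;*
2. *it is constant on $(\gamma,1]$;*
3. *when $\xi<1$, it is also constant on $(-1,-\gamma)$.*

*In that case, $\Delta_\xi(1)\,[A^*-A(\theta)]\le R_\phi(\theta)-R_\phi^*$ for all $P\in\mathcal P_\xi$ and $\theta\in\mathbb S$.*

For $\xi=1$, these conditions force a jump at $\gamma$. Thus no continuous nonincreasing loss is consistent even on robustly separable distributions.

The loss that equals $1$, $3/4$ and $0$ on $(-\infty,-\gamma)$, $[-\gamma,\gamma]$ and $(\gamma,\infty)$, respectively, is consistent on $\mathcal P_0$ but violates (3). Together with Section 8.2, this shows that calibration, consistency on $\mathcal P_0$, and consistency are three distinct properties.

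## 10. Conclusion

Convex surrogates of finite dimension can guarantee essentially half of the optimal robust accuracy. For $d\ge3$, no choice of dimension or link guarantees more. Among margin losses, we characterized calibration for the monotone and convex ones, and showed that consistency leaves essentially only the target loss. We have not determined the optimal gap for $d=2$, or the smallest surrogate dimension that attains gap $1/2+\varepsilon$.

## Appendix A. Useful Lemmas

We use the following standard facts.

- An unbounded closed convex subset of $\mathbb R^k$ contains a ray. The direction of any ray in a closed convex set is a recession direction of that set. A finite convex function that is bounded on a ray is nonincreasing along every line with that direction. The recession cones of such sets and functions are closed (Rockafellar, 1970, §8).
- If $F$ is a Borel map from an open set $N\subseteq\mathbb R^d$ into a separable metrizable space, then the restriction of $F$ to some dense $G_\delta$ subset of $N$ is continuous (Kechris, 1995, Theorem 8.38).

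The first lemma handles surrogates whose minimizing sequences escape to infinity.

**Lemma 9.** *Let $U$ be as in Definition 2. Let $(L_x)_{x\in N}$ be nonnegative finite convex functions on $\mathbb R^k$, Borel in $x$, where $N\subseteq\mathbb R^d$ is nonempty and open. There exist $k'\le k$, a nonempty closed set $\bar U\subseteq\mathbb R^{k'}$, nonnegative finite convex functions $\bar L_x$ on $\mathbb R^{k'}$ that are Borel in $x$, and a nonempty finite set $E\subseteq N$, such that:*

1. *$\sum_{x\in E}\bar L_x$ has bounded sublevel sets in $\bar U$;*
2. *for each $u\in U$, some $\bar u\in\bar U$ satisfies $\bar L_x(\bar u)\le L_x(u)$ for all $x\in N$;*
3. *for each $\bar u\in\bar U$, finite $E'\subseteq N$ and $\delta>0$, some $u\in U$ satisfies $L_x(u)\le\bar L_x(\bar u)+\delta$ for all $x\in E'$.*

*Proof.* If $U$ is bounded, keep $U$ and $L$. Otherwise $U$ is convex, and we use induction on $k$. Let $D_x$ be the compact set of unit vectors that are recession directions of both $U$ and $L_x$.

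Suppose $\bigcap_{x\in N}D_x=\emptyset$. Then $\bigcap_{x\in E}D_x=\emptyset$ for some finite $E$. An unbounded sublevel set of $\sum_{x\in E}L_x$ in $U$ would contain a ray. Each $L_x$ with $x\in E$ would be bounded on this ray, so its direction would belong to $\bigcap_{x\in E}D_x$. Hence we can again keep $U$ and $L$.

Otherwise, take $v\in\bigcap_{x\in N}D_x$ and let $\pi$ be the orthogonal projection onto $v^\perp$. Define
$$
U'=\overline{\pi(U)},\qquad L'_x(\pi u)=\lim_{t\to\infty}L_x(u+tv).
$$
The limits are monotone. Thus $L'_x$ is finite, nonnegative and convex on $v^\perp$, it is Borel in $x$, and $L'_x(\pi u)\le L_x(u)$. This is property 2 for $(U',L')$.

For property 3, approximate the given point of $U'$ by some $\pi u$ with $u\in U$, using continuity of the finitely many $L'_x$. Then replace $u$ by $u+tv\in U$ with $t$ large. Properties 2 and 3 are preserved under composition, so the induction hypothesis for $(U',L')$ completes the proof. ∎

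For a finite measure $\mu$ on $\mathcal X$, put
$$
\Phi_\mu(\theta)=\int\phi(\theta^\top z)\,d\mu(z),\qquad T_\mu(\theta)=\int\phi_\gamma(\theta^\top z)\,d\mu(z).
$$
After normalization, these are the surrogate and robust risks for $X\sim\mu$ and $Y\equiv+1$.

**Lemma 10.** *Let $\phi$ be consistent on distributions with $Y\equiv+1$. Let $\theta_1,\theta_2\in\mathbb S$ satisfy $T_\mu(\theta_1)<T_\mu(\theta_2)$, with $T_\mu$ continuous at $\theta_2$. Set*
$$
K_i=\{\theta\in\mathbb S:\theta^\top\theta_i>\gamma/(\gamma+\varepsilon)\}.
$$
*For all sufficiently small $\varepsilon>0$:*

1. *$\inf_{K_1}\Phi_\mu\le\sup_{K_2}\Phi_\mu$;*
2. *if also $\theta_1^\top\theta_2\ne0$ and $\phi=a+b\phi_\gamma$ almost everywhere on $[-1,1]$ with $b\ge0$, then $\inf_{K_1}\Phi_\mu\le\Phi_\mu(\theta_2)$.*

*Proof.* By scaling, assume that $\mu$ has mass one. The cap $K_i$ shrinks to $\theta_i$ as $\varepsilon\to0$, so we may assume that the two caps are disjoint and that $\gamma+\varepsilon<1$. Let $\nu_i$ be the law of $t\theta_i$ with $t$ uniform on $(\gamma,\gamma+\varepsilon)$, and let $\nu=\nu_1+\nu_2$. Then $T_\nu\ge1$ everywhere, $T_\nu(\theta_i)=1$, and $T_\nu=2$ outside $K_1\cup K_2$.

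For small $\varepsilon$, it follows that
$$
\inf_{\mathbb S\setminus K_1}T_{\mu+\nu}\ \ge\ \min\Bigl\{2,\ 1+\inf_{K_2}T_\mu\Bigr\}\ >\ 1+T_\mu(\theta_1)\ =\ T_{\mu+\nu}(\theta_1).
$$
By consistency, every minimizing sequence of $\Phi_{\mu+\nu}$ eventually lies in $K_1$.

The reflection exchanging $\theta_1$ and $\theta_2$ preserves $\nu$ and exchanges the caps. So $\Phi_\nu$ has the same infimum $M$ on both, and
$$
M+\inf_{K_1}\Phi_\mu\ \le\ \inf_{K_1}\Phi_{\mu+\nu}\ \le\ \inf_{K_2}\Phi_{\mu+\nu}.
$$
The right side is at most $M+\sup_{K_2}\Phi_\mu$, which proves part 1.

In part 2, for small $\varepsilon$ and $\theta\in K_2$, the image of $\nu$ under $z\mapsto\theta^\top z$ has a density. Hence $\Phi_\nu=2a+bT_\nu$ on $K_2$, and $\Phi_\nu(\theta_2)=M$. The right side is therefore at most $M+\Phi_\mu(\theta_2)$. ∎

## Appendix B. Deferred Proofs

### B.1 Proofs of Lemmas 3 and 4

*Lemma 3.* By symmetry, it suffices to consider $s\ge0$. The score $\theta^\top x$ ranges over $[-t,t]$, where $t=\|x\|$. If $t\le\gamma$, all classifiers have robust risk one. If $t>\gamma$, the conditional robust risk is $(1-s)/2$ on $(\gamma,t]$, one on $[-\gamma,\gamma]$, and $(1+s)/2$ on $[-t,-\gamma)$.

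Thus $B$ is the set of suboptimal scores. Since the robust risk takes finitely many values, calibration at $(x,s)$ means $\inf_BC_s>\inf_{[-t,t]\setminus B}C_s$. The last infimum equals $\inf_{(\gamma,t]}C_s$, where for $s=0$ we use that $C_0$ is even. ∎

*Lemma 4.* Let $m=\inf_{(\gamma,t]}C_s$. The function $g(\alpha)=(\phi(-\alpha)-\phi(\alpha))/2$ is odd and nondecreasing, and $C_s=C_0-sg$. For $|\alpha|\le\gamma<\alpha'\le t$,
$$
C_s(\alpha)-m\ \ge\ C_s(|\alpha|)-C_s(\alpha')\ \ge\ C_\xi(|\alpha|)-C_\xi(\alpha').
$$
Taking the supremum over $\alpha'$ proves the first case. In particular, $\phi(0)=C_s(0)\ge m+\Delta_\xi(t)$.

For $\alpha\in[-t,-\gamma)$, we have $\phi(\alpha)\ge\phi(0)$, and therefore
$$
C_s(\alpha)=\frac{1-s}{1+s}\,C_s(-\alpha)+\frac{2s}{1+s}\,\phi(\alpha)\ \ge\ m+\frac{2s}{1+s}\,\Delta_\xi(t)\ \ge\ m+s\,\Delta_\xi(t).\qquad∎
$$

### B.2 Proof of Theorem 5, Part 1

Let $N_\pm=\{x:\|x\|<1,\ \pm e_1^\top x>0\}$ and $N=N_+\cup N_-$. Points of $N_\pm$ always carry the label $\pm1$, and $L_x$ denotes the loss of the labeled point $x$. Apply Lemma 9 to obtain $\bar U$, $\bar L$ and $E$.

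**Step 1: a generic pair of examples.** Give $C(\mathbb R^{k'})$ the topology of locally uniform convergence. This space is separable and metrizable, and its Borel σ-algebra is generated by point evaluations. Hence $x\mapsto\bar L_x$ is Borel, and its restriction to some dense $G_\delta$ set $G\subseteq N$ is continuous.

Consider
$$
W=\{(w,\theta)\in\mathbb R^d\times\mathbb S:\ w\ne0,\ w\perp\theta,\ w+\gamma\theta\in N_+,\ w-\gamma\theta\in N_-\}.
$$
This space is locally compact. It is nonempty, as it contains $(te_2,e_1)$ for small $t>0$.

The two continuous maps $(w,\theta)\mapsto w\pm\gamma\theta$ from $W$ to $N$ are open. Indeed, scaling $w$ changes $\|w\pm\gamma\theta\|$ strictly monotonically, and small rotations of $(w,\theta)$ move $w\pm\gamma\theta$ over a neighborhood in its sphere. The preimages of $G$ under both maps are therefore dense $G_\delta$ sets. By Baire's theorem, there is $(w,\theta)\in W$ such that
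$$
x_0^\pm:=w\pm\gamma\theta\in G.
$$

**Step 2: incompatible pairs nearby.** Let $O$ be the open set of pairs $(x^+,x^-)\in N_+\times N_-$ such that some linear model is robustly correct at both points and
$$
\|x^+-x_0^-\|<2\gamma,\qquad\|x^--x_0^+\|<2\gamma. \tag{4}
$$

The pair $(x_0^+,x_0^-)$ lies in the closure of $O$. To see this, use $d\ge3$ to choose a unit vector $\theta'\perp w$ that is close to $\theta$ but different from it. Put $x^\pm=w\pm(\gamma+t)\theta'$ with $t>0$ small. The model $\theta'$ is robustly correct at both points. Both distances in (4) equal $\|(\gamma+t)\theta'+\gamma\theta\|$, which tends to $\gamma\|\theta'+\theta\|<2\gamma$ as $t\to0$.

Since $G\times G$ is dense in $N\times N$, there are pairs $(x_n^+,x_n^-)\in O\cap(G\times G)$ converging to $(x_0^+,x_0^-)$. For $n\ge1$ they have the following property:

> $(*)$ A function that is robustly correct at both $x_n^+$ and $x_n^-$ is robustly correct at neither $x_0^+$ nor $x_0^-$.

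Indeed, by (4) the midpoint of $x_n^+$ and $x_0^-$ lies in $\mathcal X$ within distance $\gamma$ of both, and these two points have opposite labels. The same applies to $x_n^-$ and $x_0^+$.

**Step 3: the distributions.** For $n\ge0$, let $P_n$ put mass $(1-\varepsilon)/2$ on each of $x_n^\pm$, and spread the remaining mass $\varepsilon$ uniformly over $E$. For $n\ge1$, its optimal robust accuracy is at least $1-\varepsilon$. For $n=0$, it is at least $(1-\varepsilon)/2$, because $\|x_0^+\|>\gamma$.

Let $R_n$ and $\bar R_n$ be the risks of $L$ and $\bar L$ under $P_n$. By Lemma 9, $\bar R_n$ has a minimizer $\bar u_n$ on $\bar U$, and $\inf_UR_n=\bar R_n(\bar u_n)$. By the choice of $G$, we have $\bar R_n\to\bar R_0$ locally uniformly. The sequence $(\bar u_n)$ is bounded, because
$$
\frac{\varepsilon}{|E|}\sum_{x\in E}\bar L_x(\bar u_n)\le\bar R_n(\bar u_n)\le\bar R_n(\bar u_0)\to\bar R_0(\bar u_0).
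$$
Consequently,
$$
\bar R_0(\bar u_n)=\bar R_n(\bar u_n)+o(1)\le\inf_UR_0+o(1). \tag{5}
$$
For $n,m\ge1$, property 3 of Lemma 9 gives $u_{n,m}\in U$ with
$$
R_n(u_{n,m})\le\inf_UR_n+\frac1m,\qquad R_0(u_{n,m})\le\bar R_0(\bar u_n)+\frac1m. \tag{6}
$$

**Step 4: the two alternatives.** Suppose that, for some $n\ge1$ and infinitely many $m$, the classifier $\psi(u_{n,m})$ fails to be robustly correct at one of $x_n^\pm$. By (6), these $u_{n,m}$ form a minimizing sequence for $P_n$. The corresponding accuracies are at most $(1+\varepsilon)/2$. This is the first alternative.

Otherwise, for each $n$ choose $m(n)\ge n$ such that $\psi(u_{n,m(n)})$ is robustly correct at both $x_n^\pm$. By (5) and (6), the sequence $(u_{n,m(n)})_n$ is minimizing for $P_0$. By $(*)$, the corresponding accuracies under $P_0$ are at most $\varepsilon$. This is the second alternative. ∎

### B.3 Proof of Theorem 5, Part 2

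**Step 1: the surrogate.** For $\|z\|>\gamma$, put $c(z)=z/\|z\|$ and $r(z)=\sqrt{2-2\gamma/\|z\|}$. For $\|z\|\le\gamma$, put $c(z)=0$ and $r(z)=1$. Then $0<r(z)<\sqrt2$, and for all $\theta\in\mathbb S$ and $z\in\mathcal X$,
$$
\theta^\top z>\gamma\iff\|\theta-c(z)\|<r(z). \tag{7}
$$

Let $m=\lceil4/\varepsilon\rceil$ and $J=\{1,\dots,m-1\}$. Choose $\beta\in(0,1]$ such that the first coordinate of a uniform unit vector in $\mathbb R^{d-1}$ is at least $\beta$ with probability at least $1/2-1/m$. For $d=2$ we may take $\beta=1$. For $d\ge3$ this coordinate has density $O(\sqrt d)$ on $[-1/2,1/2]$, so we may take $\beta$ of order $1/(m\sqrt d)$.

Let $\delta=\beta^2/64$, and let $\mathcal N$ be a $\delta$-net of the ball of radius $\sqrt d+1$ in $\mathbb R^d$, with $|\mathcal N|\le(1+2(\sqrt d+1)/\delta)^d$.

The coordinates of $u$ are $q_{ij}$, $s_j$ and $t_{aj}$, where $1\le i\le d$, $j\in J$ and $a\in J^{d+1}\times\mathcal N$. Their number is $(d/\varepsilon)^{O(d)}$. For $a=(j_0,j_1,\dots,j_d,g)$, define
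$$
\sigma_a=s_{j_0},\qquad p_a=(q_{1j_1},\dots,q_{dj_d})+\sigma_ag,\qquad h_a(u,z)=\|p_a-c(z)\|-r(z).
$$
Here $p_a$ is linear in $u$, so $h_a$ is convex in $u$.

For $V\ge-2$ and $v\in\mathbb R$, let
$$
Q_j(V,v)=(V-v)_++(1-j/m)\,v+2.
$$
This function is nonnegative and jointly convex. It is nondecreasing and 1-Lipschitz in $V$, and it tends to infinity as $|v|\to\infty$, uniformly in $V$. With $z=yx$, set
$$
L(u,x,y)=\sum_{i,j}Q_j(c_i(z),q_{ij})+\sum_jQ_j(r(z),s_j)+\lambda\sum_{a,j}Q_j(h_a(u,z),t_{aj}).
$$
We fix $\lambda>0$ so small that the last term is $\frac1{3m}$-Lipschitz in each $q_{ij}$ and each $s_j$, for all $z$. The loss is convex in $u$. Under every distribution, its risk is finite, continuous and coercive.

Call a pair $(a,j)$ *certified* at $u$ if
$$
\operatorname{dist}(p_a,\mathbb S)+t_{aj}+\delta\sigma_a<0. \tag{8}
$$
The link selects a certified pair with the largest $j$ and returns a point of $\mathbb S$ nearest to $p_a$. If no pair is certified, it returns $e_1$.

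**Step 2: minimizers consist of quantiles.** Fix $P$ and a minimizer $u$ of the risk, and write $c=c(Z)$, $r=r(Z)$. The left and right derivatives of $v\mapsto\mathbb E Q_j(V,v)$ are $P(V<v)-j/m$ and $P(V\le v)-j/m$. Minimality in $t_{aj}$ gives
$$
P(h_a(u,Z)<t_{aj})\le j/m\le P(h_a(u,Z)\le t_{aj}). \tag{9}
$$
For $(V,v_j)=(c_i,q_{ij})$ or $(r,s_j)$, minimality and the choice of $\lambda$ give
$$
P(V<v_j)\le\frac{j+1/3}{m},\qquad P(V\le v_j)\ge\frac{j-1/3}{m}. \tag{10}
$$
In particular, $0<s_j<\sqrt2$.

An interval $I$ that contains none of the $v_j$ lies below $v_1$, above $v_{m-1}$, or strictly between some $v_j$ and $v_{j+1}$. By (10),
$$
P(V\in I)<2/m\quad\text{for every such interval }I. \tag{11}
$$

**Step 3: a good pair is certified.** Let $\theta^*\in\mathbb S$ have robust accuracy $A_0>8/m$. We show that some pair with
$$
j/m\ge A_0/2-4/m \tag{12}
$$
is certified at $u$.

Let $F$ be the event $\{\|\theta^*-c\|<r\}$, which has probability $A_0$. Let $j_0$ be the smallest index with $P(F\cap\{r\le s_{j_0}\})\ge2/m$. It exists because $P(r>s_{m-1})<2/m$. Write $s=s_{j_0}$. Minimality of $j_0$ and (10) give
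$$
P(F\cap\{r\ge s\})\ge A_0-4/m. \tag{13}
$$
On $F\cap\{r\le s\}$, we have $|c_i-\theta_i^*|<s$ for each $i$. By (11), the interval $(\theta_i^*-s,\theta_i^*+s)$ contains some $q_{ij_i}$. Hence $q=(q_{1j_1},\dots,q_{dj_d})$ satisfies $\|q-\theta^*\|\le\sqrt d\,s$.

Put $\omega=\beta s/4<1$, and let $\theta=\theta^*\cos\omega+v\sin\omega$, where $v$ is a uniform unit vector orthogonal to $\theta^*$. Then $\|\theta-\theta^*\|\le s/4$. We claim that for each fixed example in $F\cap\{r\ge s\}$, with probability at least $1/2-1/m$ over $v$,
$$
\|\theta-c\|\le r-4\delta s. \tag{14}
$$

Let $\rho=\|\theta^*-c\|<r$. If $\rho\le r-s/2$, the triangle inequality gives (14) for every $v$. Otherwise $s/2<\rho<\sqrt2$. The component of the unit vector $c$ orthogonal to $\theta^*$ then has length $\rho\sqrt{1-\rho^2/4}\ge\rho/\sqrt2$. So $v^\top c\ge\beta\rho/\sqrt2$ with probability at least $1/2-1/m$. For such $v$, the bounds $\sin\omega\ge\omega/\sqrt2$ and $\omega\le\beta\rho/2$ give
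$$
\theta^\top c\ \ge\ \theta^{*\top}c-\frac{\omega^2}{2}+\frac{\beta\rho\omega}{2}\ \ge\ \theta^{*\top}c+\frac{\beta\rho\omega}{4}.
$$
Thus $\|\theta-c\|^2\le\rho^2-\beta\rho\omega/2\le(\rho-\beta\omega/4)^2$. Since $\beta\omega/4=4\delta s<\rho$, this proves the claim.

By (13) and Fubini's theorem, we can fix $v$ so that the examples satisfying (14) have probability at least
$$
(1/2-1/m)(A_0-4/m)\ge A_0/2-3/m.
$$
Since $\|\theta-q\|\le(\sqrt d+1)s$, there is $g\in\mathcal N$ for which $a=(j_0,\dots,j_d,g)$ satisfies $\|p_a-\theta\|\le\delta s$. Then
$$
\operatorname{dist}(p_a,\mathbb S)\le\delta s,\qquad P(h_a(u,Z)\le-3\delta s)\ge A_0/2-3/m.
$$
Let $j$ be the largest integer with $j/m<A_0/2-3/m$. It belongs to $J$ and satisfies (12). The first inequality in (9) forces $t_{aj}\le-3\delta s$. The left side of (8) is therefore at most $-\delta s<0$, and $(a,j)$ is certified.

**Step 4: minimizing sequences.** We may assume $A^*>8/m$, since otherwise the asserted bound is trivial. Fix $\theta^*$ with accuracy $A_0>8/m$, and let $(u_n)$ be minimizing. Pass to a subsequence along which the accuracies tend to their lower limit and, by coercivity, $u_n$ tends to a minimizer $u$.

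Condition (8) is open, so the pair from Step 3 is certified at $u_n$ for all large $n$. Along a further subsequence, the link selects one fixed pair $(a,j)$, and this pair satisfies (12).

For every $z$ with $h_a(u,z)\le t_{aj}(u)$, certification at $u_n$ gives
$$
\begin{aligned}
\|\psi(u_n)-c(z)\|-r(z)
&\le\operatorname{dist}(p_a(u_n),\mathbb S)+\|p_a(u_n)-p_a(u)\|+t_{aj}(u)\\
&<-\delta\sigma_a(u_n)+\|p_a(u_n)-p_a(u)\|+t_{aj}(u)-t_{aj}(u_n).
\end{aligned}
$$
The last expression does not depend on $z$, and it tends to $-\delta\sigma_a(u)<0$. By (7) and (9), for all large $n$,
$$
A(\psi(u_n))\ge j/m\ge A_0/2-\varepsilon.
$$
Taking the supremum over $\theta^*$ proves part 2.

Part 1 shows that every gap is at least $1/2$ when $d\ge3$. The surrogate just constructed has gap at most $1/2+\varepsilon$. This proves the final statement of the theorem. ∎

### B.4 Proof of Theorem 6

For any margin loss, Lemma 3 with $s=\xi$ shows that $\xi$-calibration implies (1), since $[0,\gamma]\subseteq B$. For nonincreasing $\phi$, the converse follows from Lemmas 3 and 4.

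Let $\phi$ be convex, and put $p=\phi'_+(\gamma)$ and $q=\phi'_-(-\gamma)$, so that $p\ge q$. The right derivative of $C_s$ at $\gamma$ is
$$
D_s=\frac{(p-q)+s(p+q)}{2},
$$
and (2) states that $D_\xi<0$. If $D_\xi\ge0$, then $C_\xi\ge C_\xi(\gamma)$ on $(\gamma,1]$, and (1) fails. Hence (1) implies (2).

If $D_\xi<0$, then $p+q<0$, so $D_s<0$ for every $s\ge\xi$. By convexity, $C_s\ge C_s(\gamma)$ on $(-\infty,\gamma]$, while $C_s$ takes a smaller value in every interval $(\gamma,t]$. Lemma 3 shows that $\phi$ is $\xi$-calibrated. ∎

### B.5 Proof of Theorem 7

**Sufficiency.** Let $h=\phi-a-b\phi_\gamma$. Then
$$
R_\phi(\theta)=a+h(0)P(Z=0)+b\,[1-A(\theta)]+\mathbb E\bigl[h(\theta^\top Z)\mathbf 1\{Z\ne0\}\bigr].
$$
The last term is nonnegative. For $z\ne0$ and uniform $\theta\in\mathbb S$, the variable $\theta^\top z$ has a density. By Fubini's theorem, the last term vanishes for almost every $\theta$, and hence on a dense set.

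By Fatou's lemma, $A$ is lower semicontinuous on $\mathbb S$, so its supremum over that dense set is $A^*$. It follows that $R_\phi^*=a+h(0)P(Z=0)+b(1-A^*)$. Subtracting gives the stated inequality, and hence consistency.

**Necessity of the equality.** Assume consistency on distributions with $Y\equiv+1$. If $\mu$ has a density, then $\Phi_\mu$ and $T_\mu$ are continuous on $\mathbb S$, because the losses are bounded on $[-1,1]$ and rotations act continuously on $L^1(\mathcal X)$. For such $\mu$, define
$$
\Lambda(\mu)=\Phi_\mu(e_1)-\Phi_\mu(e_2),\qquad\Gamma(\mu)=T_\mu(e_1)-T_\mu(e_2).
$$
Apply part 1 of Lemma 10 to $e_1,e_2$ in either order and let $\varepsilon\to0$. We obtain
$$
\Gamma(\mu)<0\Rightarrow\Lambda(\mu)\le0,\qquad\Gamma(\mu)>0\Rightarrow\Lambda(\mu)\ge0. \tag{15}
$$

Choose probability measures $\mu_+$ and $\mu_-$ with densities, supported near $e_2$ and $e_1$ respectively, so that $\Gamma(\mu_\pm)=\pm1$. Adding small multiples of $\mu_\pm$ in (15) shows that $\Gamma(\mu)=0$ implies $\Lambda(\mu)=0$.

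Put $b=\Lambda(\mu_+)\ge0$. Considering $\mu_++\mu_-$ gives $\Lambda(\mu_-)=-b$. For any $\mu$ with a density, adding a nonnegative multiple of $\mu_+$ or $\mu_-$ makes $\Gamma$ zero. Therefore $\Lambda(\mu)=b\,\Gamma(\mu)$ for all such $\mu$.

It follows that $g=\phi-b\phi_\gamma$ satisfies $g(\alpha)=g(\alpha')$ for almost every $(\alpha,\alpha')$ in the unit disc. Fubini's theorem on inscribed rectangles shows that $g$ is almost everywhere constant on each interval $(-\rho,\rho)$ with $\rho<1$. Thus $g$ equals a constant $a$ almost everywhere on $[-1,1]$.

If $b=0$, then $\Phi_{\mu_+}$ is constant while $T_{\mu_+}$ is not, contrary to consistency. Hence $b>0$.

**Necessity of the inequality.** Let $h=\phi-a-b\phi_\gamma$, and fix $\theta_1,\theta_2\in\mathbb S$ with $\theta_1^\top\theta_2=\gamma/2$. Given $\alpha\in[-1,1]$, suppose we have a probability measure $\mu_0$ such that

- $\theta_2^\top z=\alpha$ for $\mu_0$-almost every $z$;
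- $T_{\mu_0}$ is continuous at $\theta_1$ and $\theta_2$;
- $H(\theta)=\int h(\theta^\top z)\,d\mu_0(z)$ is nonnegative near $\theta_1$.

We show that $h(\alpha)\ge0$. On examples near $\theta_i$, the model $\theta_i$ is robustly correct and the other model is not. So for any $\zeta>0$, we can add a measure with a density to $\mu_0$ and obtain $\mu$ with $T_\mu(\theta_2)-T_\mu(\theta_1)=\zeta$. Since $h=0$ almost everywhere,
$$
\Phi_\mu=a\,\mu(\mathcal X)+b\,T_\mu+H.
$$
Part 2 of Lemma 10, with $\varepsilon\to0$, gives $bT_\mu(\theta_1)\le bT_\mu(\theta_2)+h(\alpha)$. Thus $h(\alpha)\ge-b\zeta$ for every $\zeta>0$.

It remains to construct $\mu_0$. For $\alpha\in(-1,1)\setminus\{\gamma\}$, take the uniform distribution on $\{z\in\mathcal X:\theta_2^\top z=\alpha\}$. For $\theta\ne\pm\theta_2$, the variable $\theta^\top z$ has a density, so $H(\theta)=0$. Neither hyperplane $\{\theta_i^\top z=\gamma\}$ carries mass, so $T_{\mu_0}$ is continuous at both points by dominated convergence. This proves $h\ge0$ on $(-1,1)\setminus\{\gamma\}$.

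For $\alpha\in\{-1,\gamma,1\}$, take the point mass at $\alpha\theta_2$. For $\theta$ near $\theta_1$, its score lies in $(-\gamma,\gamma)$, where $\phi_\gamma$ is constant and $h\ge0$ by the preceding case. Near $\theta_2$, the function $T_{\mu_0}$ is also constant; for $\alpha=\gamma$ it equals one on all of $\mathbb S$. All three requirements hold. ∎

### B.6 Proof of Theorem 8

**Necessity.** The single-point distributions in Definition 1 with $\|x\|>\gamma$ belong to $\mathcal P_\xi$, and those with $\|x\|\le\gamma$ impose no condition. So $\phi$ is $\xi$-calibrated.

Fix $s\in[\xi,1]$, a continuity point $\alpha\in(\gamma,1)$ of $C_s$, and $\theta^*\in\mathbb S$ with $e_1^\top\theta^*=\alpha$. Put mass $1-p$ at $e_1$, with $P(Y=+1\mid e_1)=(1+s)/2$. Put mass $p$ at $(\gamma+\varepsilon)\theta^*$, with label $+1$, where $0<\varepsilon<1-\gamma$. This distribution belongs to $\mathcal P_\xi$.

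The model $\theta^*$ minimizes the conditional robust risk at both points. Every model outside $K=\{\theta\in\mathbb S:\theta^\top\theta^*>\gamma/(\gamma+\varepsilon)\}$ therefore has excess robust risk at least $p$. Consistency gives $\inf_KR_\phi=R_\phi^*$, and so
$$
(1-p)\inf_{\theta\in K}C_s(e_1^\top\theta)\ \le\ R_\phi^*\ \le\ (1-p)\inf_{[-1,1]}C_s+p\,\phi(-1).
$$
Letting $p\to0$ and then $\varepsilon\to0$ yields $C_s(\alpha)=\inf_{[-1,1]}C_s$.

This holds for all but countably many $\alpha\in(\gamma,1)$. With $s=1$, it gives $\phi(\alpha)=\phi(1)$, so the monotone function $\phi$ is constant on $(\gamma,1]$. If $\xi<1$, the choice $s=\xi$ then shows that $\phi$ is constant on $(-1,-\gamma)$.

**Sufficiency.** Let $\Delta=\Delta_\xi(1)$, which is positive by Theorem 6, and let $\theta^*$ witness $P\in\mathcal P_\xi$. If $\xi=1$, then $\phi\ge\phi(1)+\Delta\phi_\gamma$ on $[-1,1]$, while $A^*=1$ and $R_\phi^*=\phi(1)$. The bound follows.

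Let $\xi<1$. Obtain $\tilde\phi$ from $\phi$ by lowering its value at $-1$ to its constant value on $(-1,-\gamma)$. The conditional risks of $\tilde\phi$ are constant on $(\gamma,1]$, and for $\tilde\phi$ we have $\Delta_\xi(t)=\Delta$ for all $t\in(\gamma,1]$.

At almost every $x$, the model $\theta^*$ minimizes the conditional robust risk. Apply Lemma 4 to $\tilde\phi$, orienting the label so that $\theta^{*\top}x>\gamma$. In the two cases of that lemma, the excess conditional robust risks are $(1+s)/2\le1$ and $s$. Integrating over $x$ gives
$$
\Delta\,[A^*-A(\theta)]\ \le\ R_{\tilde\phi}(\theta)-R_{\tilde\phi}(\theta^*)\ \le\ R_\phi(\theta)-R_{\tilde\phi}(\theta^*).
$$

Finally, $R_\phi(\theta)=R_{\tilde\phi}(\theta)$ except at the countably many $\theta$ with $P(Z=-\theta)>0$. Since $|\theta^{*\top}Z|>\gamma$ almost surely, dominated convergence shows that $R_{\tilde\phi}$ is continuous at $\theta^*$. Therefore $R_\phi^*\le R_{\tilde\phi}(\theta^*)$, which completes the proof. ∎
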